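# A short proof of an estimate for the error in Ritz subspaces via eigenvalue errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the estimate of Ovtchinnikov & Reid (2010) for the angle between the span of the $l$ leftmost Ritz vectors of a Hermitian matrix and the corresponding invariant subspace. As in their work, the $l$-th Ritz value is assumed to be less than the $(l+1)$-th eigenvalue. The main features are: (i) the only result cited in the proof is Cauchy's interlacing theorem; (ii) no residual estimates or definiteness assumptions on the matrix are needed; and (iii) the correction term obtained is at most a quarter of the original one, and cannot be reduced by any further constant factor.

**Keywords:** Hermitian eigenvalue problems, Rayleigh-Ritz procedure, eigenvector error estimates.

## 1 Introduction

This note concerns the accuracy of Ritz vectors of a real symmetric or complex Hermitian matrix $L$ of order $n$. The problem $Lx=\lambda Mx$ with $M$ positive definite is covered by passing to $M^{-1/2}LM^{-1/2}$, which amounts to measuring angles in the $M$-scalar product.

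Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$ and $x_1,\dots,x_n$ corresponding orthonormal eigenvectors. Let $\tilde\lambda_1\le\dots\le\tilde\lambda_m$ be the Ritz values in an $m$-dimensional trial subspace $\mathcal V$ and $\tilde x_1,\dots,\tilde x_m$ corresponding orthonormal Ritz vectors, so that

$$(L\tilde x_j-\tilde\lambda_j\tilde x_j,\,v)=0\quad\text{for all } v\in\mathcal V. \tag{1.1}$$

We write $\lambda(u)=(Lu,u)/(u,u)$ for the Rayleigh quotient, and set $\mathcal X_l=\mathrm{span}\{x_1,\dots,x_l\}$ and $\tilde{\mathcal X}_l=\mathrm{span}\{\tilde x_1,\dots,\tilde x_l\}$. For a unit vector $u$, $\sin\{u;\mathcal U\}$ is its distance from the subspace $\mathcal U$. For two subspaces of equal dimension, $\sin\{\mathcal U;\mathcal U'\}$ is the largest distance from a unit vector of either one to the other.

Bounds for eigenvector errors in terms of eigenvalue errors go back to Eckart (1930) and Weinberger (1960). In their simplest form, they have the gap $\lambda_{l+1}-\lambda_l$ in the denominator. Ovtchinnikov & Reid (2010) show that a wider gap can be used when further Ritz values are accurate. The principal result proved in their report, numbered (3.26)–(3.27) there, is that if $l\le k\le m$, $k<n$ and $\tilde\lambda_l<\lambda_{l+1}$, then

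$$\sin^2\{\tilde{\mathcal X}_l;\mathcal X_l\}\le\frac{1+\epsilon_{OR}}{\lambda_{k+1}-\lambda_l}\sum_{j=1}^l(\tilde\lambda_j-\lambda_j),\qquad \epsilon_{OR}=4\,\frac{\lambda_{k+1}+\lambda_{l+1}-2\lambda_1}{(\lambda_{l+1}-\tilde\lambda_l)^2}\sum_{i=l+1}^k(\tilde\lambda_i-\lambda_i). \tag{1.2}$$

This inequality underlies the 'kinematic' eigenvector error estimates of their code `HSL_EA19`.

The role of the wider gap has been studied by other authors too. Knyazev (1997) shows that a Ritz vector has only second-order components along other well-approximated eigenvectors with different eigenvalues. Ovtchinnikov (2006) gives cluster robust estimates for invariant subspaces, and Nakatsukasa (2020) gives bounds in terms of residual norms.

The only proof of (1.2) known to us is the original one. It bounds each product $(\tilde x_j,x_i)$, $j\le l<i\le k$, by a residual norm times an angle, in the manner of Knyazev (1997). The residuals are controlled by a separate lemma and the angles by Lemma 5 of Ovtchinnikov (2006). The resulting double sum is then estimated for positive-definite $L$, and a shift removes the definiteness assumption. We replace all of these steps with a single lower bound for the Rayleigh quotient of the error in a Ritz vector.

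We use one standard fact, *Cauchy's interlacing theorem* (see e.g. Parlett, 1980, Chapter 10). If $\mathcal W$ is a subspace of codimension $d$ in $\mathcal U$, and $\alpha_p$ and $\beta_p$ are the Ritz values of $L$ in $\mathcal U$ and $\mathcal W$ respectively, in ascending order, then

$$\alpha_p\le\beta_p\le\alpha_{p+d},\qquad p=1,\dots,\dim\mathcal W. \tag{1.3}$$

In particular, $\lambda_j\le\tilde\lambda_j$.

Section 2 states the estimate, explains the idea of the proof, and discusses the accuracy of the correction term. The proofs are in §A.

## 2 Eigenvector error estimation

### 2.1 The estimate

**Theorem 1** *Let $1\le l\le k\le m$, $k<n$ and $\tilde\lambda_l<\lambda_{l+1}$, and denote*

$$\epsilon=\frac{\lambda_{k+1}-\tilde\lambda_l}{(\lambda_{l+1}-\tilde\lambda_l)^2}\sum_{i=l+1}^k(\tilde\lambda_i-\lambda_i). \tag{2.1}$$

*Then*

$$\sum_{i=1}^l(\lambda_{k+1}-\lambda_i)\sin^2\{x_i;\tilde{\mathcal X}_l\}\le(1+\epsilon)\sum_{j=1}^l(\tilde\lambda_j-\lambda_j), \tag{2.2}$$

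*and consequently*

$$\sin^2\{\tilde{\mathcal X}_l;\mathcal X_l\}\le\frac{1+\epsilon}{\lambda_{k+1}-\lambda_l}\sum_{j=1}^l(\tilde\lambda_j-\lambda_j). \tag{2.3}$$

Since $\lambda_{k+1}-\tilde\lambda_l\le\lambda_{k+1}-\lambda_1\le\lambda_{k+1}+\lambda_{l+1}-2\lambda_1$, we have

$$0\le\epsilon\le\epsilon_{OR}/4 .$$

Hence (2.3) implies (1.2). Likewise, (2.2) implies the stronger weighted inequality (1.38) from the appendix of Ovtchinnikov & Reid (2010). We note that, unlike $\epsilon_{OR}$, the term $\epsilon$ is unaffected by $\lambda_1,\dots,\lambda_{l-1}$.

### 2.2 The idea of the proof

The error in $\tilde x_j$, $j\le l$, is its component orthogonal to $\mathcal X_l$:

$$e_j=\tilde x_j-\sum_{i=1}^l(\tilde x_j,x_i)x_i. \tag{2.4}$$

The classical bound with the gap $\lambda_{l+1}-\lambda_l$ uses only the inequality $\lambda(e_j)\ge\lambda_{l+1}$, valid for any non-zero $e_j$. Any better lower bound for $\lambda(e_j)$ widens the gap accordingly.

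Such a bound comes from (1.1). The matrix $L-\tilde\lambda_jI$ defines a scalar product on $\mathcal X_l^\perp$, and in this scalar product $e_j$ is orthogonal to $\mathcal V\cap\mathcal X_l^\perp$. If $\tilde\lambda_{l+1},\dots,\tilde\lambda_k$ are accurate, that intersection already accounts for the eigenvalues $\lambda_{l+1},\dots,\lambda_k$. So $\lambda(e_j)$ cannot be much less than $\lambda_{k+1}$, and a comparison of traces makes this precise.

The individual devices are not new:

- Intersecting with $\mathcal X_l^\perp$ is the usual step in the proof of the minimax principle.
- Taking reciprocals of Ritz values in an energy scalar product is standard (see e.g. Knyazev & Argentati, 2010, §2.7) and occurs in the original proof of (1.2). The second inequality in (A.2) below is the principle of Fan (1949) in that setting.
- That energy orthogonality to a good subspace removes the effect of the leftmost eigenvalues is familiar from deflated conjugate gradients (Nicolaides, 1987).
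- The expansion (A.3) is the classical one, and the original proof starts from a version of it.

What we have not found elsewhere is their combination in Lemma 1 and the resulting term (2.1).

### 2.3 Accuracy

The term $\epsilon$ cannot be improved by a constant factor.

**Proposition 1** *For any $1\le l<k$ and $0\le c<1$, there are a real symmetric matrix of order $k+1$ and a $k$-dimensional trial subspace with $\tilde\lambda_l<\lambda_{l+1}$ for which (2.3), and hence (2.2), fails when $\epsilon$ is replaced with $c\,\epsilon$.*

The example is given in §A.2. It plays no part in the proof of Theorem 1.

## A Auxiliary results

### A.1 Section 2.1

**Lemma 1** *Under the assumptions of Theorem 1, the vectors (2.4) satisfy*

$$(Le_j,e_j)\ge\nu\|e_j\|^2,\quad j=1,\dots,l,\qquad\text{where}\quad\nu=\frac{\lambda_{k+1}+\epsilon\tilde\lambda_l}{1+\epsilon}.$$

**Proof.**

Assume $e_j\neq0$, and denote $\theta=\tilde\lambda_j$, $\rho=\lambda(e_j)$ and $A=L-\theta I$. The Ritz values of $L$ in the invariant subspace $\mathcal X_l^\perp$ are $\lambda_{l+1},\dots,\lambda_n$, all greater than $\theta$. Hence $A$ is positive definite on $\mathcal X_l^\perp$, and $\rho\ge\lambda_{l+1}$.

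The subspace $\mathcal W=\mathcal V\cap\mathcal X_l^\perp$ has codimension at most $l$ in $\mathcal V$. By (1.3), its $k-l$ leftmost Ritz vectors, which we call $w_{l+1},\dots,w_k$, satisfy $\lambda(w_i)\le\tilde\lambda_i$. Being orthogonal Ritz vectors, they are mutually $A$-orthogonal. They are also $A$-orthogonal to $e_j$:

$$(Ae_j,w_i)=(A\tilde x_j,w_i)-(A(\tilde x_j-e_j),w_i)=0. \tag{A.1}$$

Here the first term vanishes by (1.1), and the second because $A(\tilde x_j-e_j)\in\mathcal X_l$.

Scale the columns of $U=[w_{l+1},\dots,w_k,e_j]$ so that $U^*AU=I$. The diagonal entries of $U^*U$ are then $1/(\lambda(w_i)-\theta)$ and $1/(\rho-\theta)$. The Ritz values $\eta_{l+1}\le\dots\le\eta_{k+1}$ of $L$ in the range of $U$ are given by $U^*AUy=(\eta-\theta)U^*Uy$, so the eigenvalues of $U^*U$ are $1/(\eta_i-\theta)$. Since this range lies in $\mathcal X_l^\perp$, (1.3) gives $\eta_i\ge\lambda_i$. Thus

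$$\frac1{\rho-\theta}+\sum_{i=l+1}^k\frac1{\tilde\lambda_i-\theta}\;\le\;\mathrm{Tr}\,U^*U\;\le\;\sum_{i=l+1}^{k+1}\frac1{\lambda_i-\theta}. \tag{A.2}$$

With $\Delta=\sum_{i=l+1}^k(\tilde\lambda_i-\lambda_i)$, it follows that

$$\frac1{\rho-\theta}-\frac1{\lambda_{k+1}-\theta}\le\sum_{i=l+1}^k\frac{\tilde\lambda_i-\lambda_i}{(\lambda_i-\theta)(\tilde\lambda_i-\theta)}\le\frac{\Delta}{(\lambda_{l+1}-\theta)^2},$$

that is,

$$\lambda_{k+1}-\rho\le\Delta\cdot\frac{\lambda_{k+1}-\theta}{\lambda_{l+1}-\theta}\cdot\frac{\rho-\theta}{\lambda_{l+1}-\theta}.$$

Both $\lambda_{k+1}$ and $\rho$ are at least $\lambda_{l+1}$, so the two positive fractions do not decrease when $\theta$ is raised to $\tilde\lambda_l$. Hence $\lambda_{k+1}-\rho\le\epsilon(\rho-\tilde\lambda_l)$, which is $\rho\ge\nu$. **QED**

**Proof of Theorem 1.**

For $i\le l$, denote $s_i=\sin^2\{x_i;\tilde{\mathcal X}_l\}=1-\sum_{j=1}^l|(\tilde x_j,x_i)|^2$. By (2.4),

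$$\sum_{j=1}^l\|e_j\|^2=\sum_{i=1}^ls_i,\qquad \sum_{j=1}^l\tilde\lambda_j=\sum_{j=1}^l(L\tilde x_j,\tilde x_j)=\sum_{i=1}^l\lambda_i(1-s_i)+\sum_{j=1}^l(Le_j,e_j). \tag{A.3}$$

Lemma 1 therefore yields

$$\sum_{j=1}^l(\tilde\lambda_j-\lambda_j)\ge\sum_{i=1}^l(\nu-\lambda_i)s_i.$$

Multiplying by $1+\epsilon$ gives (2.2), because for $i\le l$

$$(1+\epsilon)(\nu-\lambda_i)=\lambda_{k+1}-\lambda_i+\epsilon(\tilde\lambda_l-\lambda_i)\ge\lambda_{k+1}-\lambda_i .$$

Finally, $\sin\{\tilde{\mathcal X}_l;\mathcal X_l\}$ is the spectral norm of $[e_1,\dots,e_l]$, which does not exceed its Frobenius norm $(\sum_i s_i)^{1/2}$. Since $\lambda_{k+1}-\lambda_i\ge\lambda_{k+1}-\lambda_l>0$ for $i\le l$, we obtain (2.3). **QED**

**Remark 1** *If $k=l$, there are no vectors $w_i$, and we have $\epsilon=0$ and $\nu=\lambda_{l+1}$. The conclusion of Lemma 1 is then immediate, and the assumption $\tilde\lambda_l<\lambda_{l+1}$ can be relaxed to $\lambda_l<\lambda_{l+1}$. This recovers the classical bound.*

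### A.2 Section 2.3

**Proof of Proposition 1.**

Let first $l=1$ and $k=2$. Choose $h\in(1,2)$ with $c<1/h$, set $b=\sqrt{(h-1)(2-h)}$, and consider

$$L=\begin{bmatrix}0&af^T\\ af&B\end{bmatrix},\qquad B=\begin{bmatrix}h&b\\ b&3-h\end{bmatrix},\qquad f=\begin{bmatrix}0\\1\end{bmatrix},$$

where $a>0$ is small. The matrix $B$ has eigenvalues $1$ and $2$, and $B^{-1}f=\tfrac12[-b,\,h]^T$.

Let $\mathcal V$ be spanned by the first two coordinate vectors. Then $\tilde\lambda_1=0$, $\tilde\lambda_2=h$, and $\tilde x_1$ is the first coordinate vector. As $a\to0$, the eigenvalues of $L$ tend to $0,1,2$. Hence $\tilde\lambda_1<\lambda_2$ for small $a$, and $\epsilon\to\epsilon_0=2(h-1)>0$.

Scaled to have first component $1$, the eigenvector $x_1$ has remaining components $-a(B-\lambda_1I)^{-1}f$, and $-\lambda_1=a^2f^T(B-\lambda_1I)^{-1}f$. Therefore

$$\frac{(\lambda_3-\lambda_1)\sin^2\{\tilde{\mathcal X}_1;\mathcal X_1\}}{\tilde\lambda_1-\lambda_1}\;\to\;\frac{2\|B^{-1}f\|^2}{f^TB^{-1}f}=\frac{b^2+h^2}{h}=1+\frac{\epsilon_0}{h}>1+c\,\epsilon_0 .$$

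So (2.3) with $c\,\epsilon$ in place of $\epsilon$ fails for all sufficiently small $a$.

For general $l<k$, append to $L$ a diagonal block with $l-1$ entries equal to $-1$ and $k-l-1$ entries equal to $h$, and add the new coordinate vectors to $\mathcal V$. For small $a$, this changes neither $\epsilon$ nor either side of (2.3). **QED**
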